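\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Gelfand widths of Schatten balls]{Gelfand widths of Schatten balls, one hyperplane at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ch\'avez-Dom\'inguez and Kutzarova used low-rank matrix recovery to determine the Gelfand widths in $S_q^N$ of the unit ball of $S_p^N$, for $0<p\le 1$ and $p<q\le 2$, and of the weak Schatten ball when $p<1$.
We give a short, self-contained proof of their whole theorem.
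The subspace needed for the upper bounds comes from an induction on the codimension, whose step consists of testing a support function at two points.
The argument uses no restricted isometry property, nets, concentration of measure, Gaussian comparison or contraction principle, and it does not assume the case $p=1$ due to Carl and Defant.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that an unknown element $X$ of the space $M_N$ of real $N\times N$ matrices is observed through a linear map $\mathcal A:M_N\to\R^m$, with $m<N^2$.
Matrices in the kernel of $\mathcal A$ cannot be told apart from zero.
So if all we know in advance is that $X$ lies in a symmetric set $K$, accurate recovery requires $K\cap\ker\mathcal A$ to be small.
The best that can be achieved, in the quasi-norm of a space $E$, is the \emph{Gelfand width}
$$
d^m(K,E):=\inf_{\codim L\le m}\ \sup_{X\in K\cap L}\n{X}_E,
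$$
where $L$ runs over linear subspaces.

For vectors, the link between widths and stable recovery was made precise by Kashin and Temlyakov \cite{KT}, and Foucart, Pajor, Rauhut and Ullrich \cite{FPRU} used it to find the widths of $\ell_p$-balls for $p\le1$.
Ch\'avez-Dom\'inguez and Kutzarova \cite{CDK} carried this over to matrices.
Their main theorem, stated below as Theorem \ref{thm-main}, says that for $0<p\le1$ and $p<q\le2$ the width of the Schatten $p$-ball in $S_q^N$ has order
$$
\min\{1,N/m\}^{1/p-1/q},
$$
as does the width of the weak Schatten ball if $p<1$.
The case $p=1$, $q=2$ is an earlier theorem of Carl and Defant \cite{CD}.
The proof in \cite{CDK} combines the restricted isometry property of Gaussian maps \cite{CP}, a matrix version of the stability theorem of Foucart and Lai \cite{FL}, and a null space criterion \cite{OMFH}.

Hinrichs, Prochno and Vyb\'iral later obtained the lower bound from entropy numbers \cite{HPV1} and treated other exponents \cite{HPV2}.
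The work closest to ours in purpose is that of Prochno and Strzelecki \cite[Sec.~3, Prop.~3.3]{PS}, who gave an elementary proof of the result for Schatten $p$-balls.
We have not made a line-by-line comparison with their text. Our point of comparison is the shortest route we know how to assemble from the literature, which has three steps.
First, the lower bound is a dimension count; for vectors this is an observation of Vyb\'iral \cite[Rem.~2.6]{FPRU}, and for matrices see \cite{P}.
Second, the upper bound is reduced to the case $p=1$, $q=2$ by H\"older's inequality; compare \cite[Lem.~4.11]{Vyb}, \cite{HPV2} and \cite{PS}.
We use both of these ideas and claim neither.

The third step, the Carl--Defant estimate, holds all the difficulty.
It follows from the low $M^*$-estimate, which goes back to V.~Milman.
The form needed here was proved by Pajor and Tomczak-Jaegermann \cite{PT} with covering and concentration estimates, and by Gordon \cite{Gor} with his min-max comparison theorem.
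The simplest earlier proof that we know, due to Plan and Vershynin (see \cite{PV} and \cite[Sec.~5]{Ver}), symmetrizes an empirical process and then invokes the contraction principle.

Our contribution is to replace all of this by a direct induction on the codimension, which we have not found in the literature.
Its only probabilistic inputs are the mean of the absolute value of a Gaussian variable and the law of a sum of two independent Gaussian vectors.
It gives the existence of a good subspace, with no estimate of how likely a random subspace is to be good, and existence is all that a width asks for.
One subspace then serves for all $p$ and $q$ and for both kinds of balls.
The resulting proof of Theorem \ref{thm-main} relies on no cited result.

Section \ref{sec-prelim} fixes notation, and Section \ref{sec-cut} contains the induction.
In Section \ref{sec-widths} we compute the widths, and then show that the recovery guarantee from which they were derived in \cite{CDK} also follows from our construction.

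\section{Notation and preliminaries}\label{sec-prelim}

Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $X\in M_N$, with $\sigma_j=0$ for $j>N$. For $p>0$ and an integer $s\ge1$, put
$$
\n{X}_{S_p}^p=\sum_{j\ge1}\sigma_j^p,\qquad
\rho_s(X)_{S_p}^p=\sum_{j>s}\sigma_j^p,\qquad
\n{X}_{S_{p,\infty}}=\max_j j^{1/p}\sigma_j .
$$
The space $S_p^N$ is $M_N$ with the quasi-norm $\n{\cdot}_{S_p}$, and the two unit balls are $B_{S_p}^N\subseteq B_{S_{p,\infty}}^N$.
The operator norm is $\n{X}_{S_\infty}=\sigma_1$, and $|\cdot|$ is the Euclidean norm of a vector.
The symbol $\asymp_{p,q}$ denotes two-sided bounds with positive constants that depend only on $p$ and $q$.

We regard $M_N$ as a Euclidean space with inner product $\pair{X}{Y}=\tr(X^TY)$ and norm $\n{\cdot}_{S_2}$. The singular value decomposition of $X$ gives
\begin{equation}\label{eq-duality}
\pair{X}{Y}\le\n{X}_{S_1}\n{Y}_{S_\infty},
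\end{equation}
and H\"older's inequality for the first $s$ singular values gives
\begin{equation}\label{eq-split}
\n{X}_{S_a}^a\le s^{1-a/b}\n{X}_{S_b}^a+\rho_s(X)_{S_a}^a,\qquad 0<a\le b<\infty.
\end{equation}

\subsection{Gaussian matrices}

A random vector or matrix is \emph{standard Gaussian} if its entries are independent $N(0,1)$ variables.
The next bound is classical, even with $2\sqrt N$ on the right. To keep the paper self-contained we prove it by the familiar device of estimating a maximum by a high moment (compare \cite{Bar}).

\begin{lemma}\label{lem-norm}
A standard Gaussian $G\in M_N$ satisfies $\E\n{G}_{S_\infty}\le2\sqrt{eN}$.
\end{lemma}

\begin{proof}
Let $g\in\R^N$ be standard Gaussian and independent of $G$.
If $v$ is a top unit right singular vector of $G$, then $|Gg|\ge\n{G}_{S_\infty}|\pair{g}{v}|$.
For fixed $g$, the vector $Gg$ is distributed as $|g|$ times a standard Gaussian vector. Hence
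$$
\E\n{G}_{S_\infty}^{2N}\cdot\E g_1^{2N}\le\E|Gg|^{2N}=\big(\E|g|^{2N}\big)^2 .
$$
Here $\E g_1^{2N}=1\cdot3\cdots(2N-1)\ge N!\ge(N/e)^N$, while $\E|g|^{2N}=N(N+2)\cdots(3N-2)\le(2N)^N$ by the arithmetic-geometric mean inequality.
Thus $\E\n{G}_{S_\infty}^{2N}\le(4eN)^N$, and Jensen's inequality gives the claim.
\end{proof}

\section{Cutting by one hyperplane at a time}\label{sec-cut}

For a nonempty compact set $T\subset\R^n$, the support function and the Gaussian mean width are
$$
h_T(z)=\max_{x\in T}\pair{x}{z},\qquad w(T)=\E\, h_T(G),
$$
where $G\in\R^n$ is standard Gaussian. Taking any $x\in T$ shows that $w(T)\ge\E\pair{x}{G}=0$.

The following statement is the existence part of Gordon's escape theorem \cite{Gor}, with a worse constant; only the proof is ours.
The choice of a sign in it is akin to the one-coordinate step in the proof of the contraction principle \cite[Thm.~4.12]{LT}.

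\begin{lemma}\label{lem-cut}
Let $m\ge0$ be an integer. If a compact set $T$ of unit vectors in $\R^n$ meets every subspace of codimension at most $m$, then
$$
w(T)\ge c\sqrt m,\qquad c:=1/\sqrt{2\pi}.
$$
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$ the set $T$ is nonempty and $w(T)\ge0$.
Let $m\ge1$. For every $H\in\R^n$, the set $T\cap H^\perp$ meets every subspace $L$ of codimension at most $m-1$, because $\codim(L\cap H^\perp)\le m$. So
\begin{equation}\label{eq-ih}
w(T\cap H^\perp)\ge c\sqrt{m-1}\qquad\text{for every }H.
\end{equation}

Now let $G,H$ be independent standard Gaussian vectors and let $t>0$.
Let $x$ maximize $\pair{\cdot}{G}$ on $T\cap H^\perp$, and let $y$, chosen as a function of $G$ alone, maximize it on $T$.
Pick $\varepsilon=\pm1$ with $\varepsilon\pair{y}{H}=|\pair{y}{H}|$. Since $\pair{x}{H}=0$,
\begin{align*}
h_T(G+tH)+h_T(G-tH)
&\ge\pair{y}{G+\varepsilon tH}+\pair{x}{G-\varepsilon tH}\\
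&=h_T(G)+t|\pair{y}{H}|+h_{T\cap H^\perp}(G).
\end{align*}
We take expectations.\footnote{The lexicographically first maximizer $y$ is a Borel function of $G$, and $h_{T\cap H^\perp}(G)$ is upper semicontinuous in $(G,H)$ by compactness. Each term is at most $|G|+t|H|$ in absolute value. No measurable choice of $x$ is needed.}
Both $G+tH$ and $G-tH$ have the law of $\sqrt{1+t^2}\,G$.
As $y$ is a unit vector independent of $H$, we have $\E|\pair{y}{H}|=\sqrt{2/\pi}=2c$.
For the last term, condition on $H$ and use \eqref{eq-ih}. The result is
$$
2\sqrt{1+t^2}\;w(T)\ge w(T)+2ct+c\sqrt{m-1}.
$$
Use $2\sqrt{1+t^2}\le2+t^2$ and set $t=1/\sqrt m$. Since $\sqrt{m-1}\ge(m-1)/\sqrt m$,
\[
\Big(1+\frac1m\Big)w(T)\ge\frac{2c+c(m-1)}{\sqrt m}=\Big(1+\frac1m\Big)c\sqrt m. \qedhere
\]
\end{proof}

\section{The Gelfand widths of Schatten and weak Schatten balls}\label{sec-widths}

We can now prove the theorem of Ch\'avez-Dom\'inguez and Kutzarova \cite[Thm.~5.1]{CDK}.

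\begin{theorem}\label{thm-main}
Let $0<p\le1$, $p<q\le2$ and $1\le m<N^2$. Let $K=B_{S_p}^N$, or let $p<1$ and $K=B_{S_{p,\infty}}^N$. Then
$$
d^m(K,S_q^N)\asymp_{p,q}\min\Big\{1,\frac Nm\Big\}^{1/p-1/q}.
$$
\end{theorem}

We will need the usual tail estimate: for $X\in K$, $s\ge1$ and $r\in\{1,q\}$,
\begin{equation}\label{eq-tail}
\rho_s(X)_{S_r}^r\le D_r\,s^{1-r/p}.
\end{equation}
To check it, note that $\sigma_j\le j^{-1/p}$ on either ball.
On $B_{S_p}^N$ we may take $D_r=1$, because $\sigma_j^r\le s^{1-r/p}\sigma_j^p$ for $j>s$.
On $B_{S_{p,\infty}}^N$ we have $r>p$, and comparison with $\int_s^\infty u^{-r/p}\,du$ gives $D_r=p/(r-p)$.

\subsection{Lower bounds}

This is the dimension count mentioned in the introduction.

\begin{proposition}\label{prop-lower}
For $0<p<q<\infty$ and $1\le m<N^2$,
$$
d^m(B_{S_p}^N,S_q^N)\ge\big(\lfloor m/N\rfloor+1\big)^{1/q-1/p}.
$$
\end{proposition}

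\begin{proof}
Put $k=\lfloor m/N\rfloor+1\le N$. The matrices supported on the first $k$ columns form a space of dimension $kN>m$.
Every subspace of codimension at most $m$ therefore contains such a matrix $X$ with $\n{X}_{S_p}=1$.
Its rank is at most $k$, so \eqref{eq-split} gives $1\le k^{1-p/q}\n{X}_{S_q}^p$.
\end{proof}

\subsection{Upper bounds}

All the upper bounds come from the following subspace. The first inequality below is the Carl--Defant estimate.

\begin{proposition}\label{prop-upper}
Let $s\ge1$ and $m\ge300sN$ be integers. There is a subspace $L\subseteq M_N$ of codimension at most $m$ such that every $X\in L$ satisfies
\begin{equation}\label{eq-flat}
2\sqrt s\,\n{X}_{S_2}\le\n{X}_{S_1}
\end{equation}
and, for all $0<q\le2$,
\begin{equation}\label{eq-upper}
\n{X}_{S_q}^q\le s^{1-q}\rho_s(X)_{S_1}^q+\rho_s(X)_{S_q}^q .
\end{equation}
\end{proposition}

\begin{proof}
Consider the nonempty compact set
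$$
T=\{X\in M_N:\n{X}_{S_2}=1,\ \n{X}_{S_1}\le2\sqrt s\}.
$$
By \eqref{eq-duality} and Lemma \ref{lem-norm}, $w(T)\le4\sqrt{esN}$. This is less than $\sqrt{m/(2\pi)}$, since $32\pi e<300$.
By Lemma \ref{lem-cut}, some subspace $L$ of codimension at most $m$ misses $T$, and \eqref{eq-flat} follows by homogeneity.

For $X\in L$, inequalities \eqref{eq-flat} and \eqref{eq-split} give
$$
2\sqrt s\,\n{X}_{S_2}\le\n{X}_{S_1}\le\sqrt s\,\n{X}_{S_2}+\rho_s(X)_{S_1},
$$
so $\n{X}_{S_2}\le s^{-1/2}\rho_s(X)_{S_1}$. Substituting this into \eqref{eq-split} with $a=q$ and $b=2$ yields \eqref{eq-upper}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

\begin{proof}
Since $K\supseteq B_{S_p}^N$ and $\lfloor m/N\rfloor+1\le2\max\{1,m/N\}$, Proposition \ref{prop-lower} gives the lower bound.

If $m\ge300N$, let $s=\lfloor m/(300N)\rfloor\ge m/(600N)$ and take $L$ from Proposition \ref{prop-upper}. By \eqref{eq-upper} and \eqref{eq-tail}, every $X\in K\cap L$ satisfies
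$$
\n{X}_{S_q}^q\le(D_1^q+D_q)\,s^{1-q/p}\le(D_1^q+D_q)\Big(\frac{600N}{m}\Big)^{q/p-1}.
$$
If $m<300N$, then $\min\{1,N/m\}\ge1/300$, so a constant upper bound is enough. Take $L=M_N$: for $X\in K$, estimate \eqref{eq-tail} with $s=1$ gives $\n{X}_{S_q}^q\le\sigma_1^q+D_q\le1+D_q$.
\end{proof}

\subsection{Relation to low-rank recovery}

The proof of Theorem \ref{thm-main} is complete, and it made no use of a recovery procedure.
We close by noting that the same subspace gives stable recovery.
The argument is the standard null space one (see \cite{KT,OMFH}), with the matrix decomposition used in \cite{RFP} and \cite[Sec.~4]{CDK}.
Here, and only here, we quote the inequality $\n{X+Y}_{S_r}^r\le\n{X}_{S_r}^r+\n{Y}_{S_r}^r$ for $0<r\le1$ \cite{McC}.
Let $\Delta_r(y)$ be any minimizer of $\n{Y}_{S_r}$ subject to $\mathcal AY=y$.

\begin{corollary}
Let $s\ge1$ and $m\ge1200sN$ be integers. There is a linear map $\mathcal A:M_N\to\R^m$ such that, for all $0<r\le1$, $r\le q\le2$ and $X\in M_N$,
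$$
\n{X-\Delta_r(\mathcal AX)}_{S_q}\le7^{1/r}s^{1/q-1/r}\rho_s(X)_{S_r}.
$$
\end{corollary}

\begin{proof}
Let $\ker\mathcal A$ be the subspace given by Proposition \ref{prop-upper} with $4s$ in place of $s$. Put $X^*=\Delta_r(\mathcal AX)$, $Z=X-X^*$ and $\rho=\rho_s(X)_{S_r}$.
By \eqref{eq-flat} and H\"older's inequality,
$$
\sqrt{16s}\,\n{Z}_{S_2}\le\n{Z}_{S_1}\le\n{Z}_{S_r}^{\theta}\n{Z}_{S_2}^{1-\theta},\qquad\theta=\frac r{2-r}.
$$
This proves the case $b=2$ of
\begin{equation}\label{eq-kernel}
\n{Z}_{S_b}\le(16s)^{1/b-1/r}\n{Z}_{S_r},\qquad r\le b\le2,
\end{equation}
and the other cases follow from H\"older's inequality between $r$ and $2$.

Let $X_{[s]}$ be the sum of the first $s$ terms in a singular value decomposition of $X$, and let $P,Q$ be the orthogonal projections onto its column and row spaces.
Write $Z=Z'+Z''$ with $Z''=(I-P)Z(I-Q)$.
Then $Z'$ has rank at most $2s$ and $\n{Z'}_{S_2}\le\n{Z}_{S_2}$, so \eqref{eq-split} and \eqref{eq-kernel} give
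$$
\n{Z'}_{S_r}^r\le8^{r/2-1}\n{Z}_{S_r}^r\le8^{-1/2}\n{Z}_{S_r}^r.
$$
The matrices $X_{[s]}$ and $Z''$ have orthogonal column spaces and orthogonal row spaces, and $X_{[s]}-Z''=X^*-(X-X_{[s]})+Z'$. Since $\n{X^*}_{S_r}\le\n{X}_{S_r}$,
$$
\n{X_{[s]}}_{S_r}^r+\n{Z''}_{S_r}^r=\n{X_{[s]}-Z''}_{S_r}^r\le\n{X_{[s]}}_{S_r}^r+2\rho^r+\n{Z'}_{S_r}^r .
$$
Hence $\n{Z}_{S_r}^r\le2\rho^r+2\n{Z'}_{S_r}^r\le2\rho^r+2^{-1/2}\n{Z}_{S_r}^r$, so $\n{Z}_{S_r}^r\le7\rho^r$. Now apply \eqref{eq-kernel} with $b=q$.
\end{proof}

Taking $r=\min\{1,q\}$ and $s=\lfloor m/(1200N)\rfloor$ and using \eqref{eq-tail}, one obtains the recovery bounds of \cite[Thm.~5.3 and Rem.~5.4]{CDK}. For $m<1200N$ the zero map suffices.

\end{document}
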